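# Sharp Rates for Sobolev Proximal Ascent: A Cubic Law for the Kantorovich Dual

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang, Iyadomi and Wang maximize the Kantorovich dual by exact proximal steps in $\dot{\mathbb H}^1$ and use momentum to reach an $O(1/t^2)$ rate. We ask which feature of the transport problem sets the speed of these steps. For a continuous positive source density on a convex body and an arbitrary target, the answer is one number $\mathcal A$. It is a weighted integral of the *cubed jumps* of the Brenier map, in which a violation of the Neumann boundary condition also counts as a jump. Without momentum, the dual gap is already $O(1/t^2)$, and it has exactly this order if and only if $\mathcal A>0$. If the map has no interior jumps, the gap after $t$ steps of size $\eta$ is $(\mathcal A+o(1))/(2\eta^2t^2)$. With a different momentum rule, the same oracle gives $O(1/t^4)$ without projections. The proofs rest on an invariant set of subharmonic potentials and a comparison with a flow of Hele-Shaw type.

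## 1 Introduction

Fast grid-based solvers for optimal transport maximize the Kantorovich dual
$$\mathcal I(f)=\int_\Omega f\,d\mu+\int_\Omega f^c\,d\nu$$
in the geometry of $\dot{\mathbb H}^1(\Omega)$ [13, 14]. Chang, Iyadomi and Wang [5] base their Accelerated Sobolev Gradient Ascent (ASGA) on the proximal map
$$\operatorname{Prox}_\eta(y)=\arg\max_f\Big\{\mathcal I(f)-\frac1{2\eta}\|f-y\|_{\dot{\mathbb H}^1}^2\Big\}.\tag{1}$$
Their $O(1/t^2)$ guarantee uses only concavity and the Hilbert structure. Without momentum, that reasoning gives $O(1/t)$.

The map (1) has more structure. Associate with $f$ the vector field $\mathrm{Id}-\nabla f$. One step raises the divergence of this field by at most $\eta\mu$. After $t$ steps, a jump of size $a$ in the Brenier map $T$ must therefore be spread over a layer of width about $a/(\eta t\mu)$, at a squared $L^2$ cost of order $a^3/(\eta t\mu)$. A similar layer forms wherever $T$ pulls the boundary inward. This suggests the quantity
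$$\mathcal A=\frac1{12}\int_J\frac{|T^+-T^-|^3}{\mu}\,d\mathcal H^{d-1}+\frac13\int_{\partial\Omega}\frac{\big((x-T)\cdot\mathbf n\big)^3}{\mu}\,d\mathcal H^{d-1},\tag{2}$$
where $J$ is the interior jump set of $T$. We prove that $\mathcal A$ governs the convergence.

**Our Contributions.**

- **The rate without momentum (Section 4.2).** Plain iteration of (1) has gap $O(1/t^2)$, uniformly over all targets.
- **A cubic law (Section 4.2).** The rescaled gap $(\eta t)^2\,\mathrm{gap}$ is asymptotically comparable to $\mathcal A$, and it converges to $\mathcal A/2$ when $T$ has no interior jumps. As a consequence, smooth problems converge geometrically on a cube but can be of exact order $1/t^2$ on a ball.
- **The rate with momentum (Section 4.3).** A projection-free method using only the oracle (1) has gap $O(1/t^4)$. When $\mathcal A>0$, no nonnegative combination of supergradients with total weight $O(t^2)$ has a better order.

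## 2 Related Works

**Sobolev Ascent for Optimal Transport.** Jacobs and Léger [13] introduced $\dot{\mathbb H}^1$ ascent on the dual and proved an ascent estimate under Hessian bounds on the iterates. Kim, Zhou, Zhu and Chen [14] dropped the double $c$-transform. Their Sobolev gradient ascent (SGA) has rate $O(t^{-1/2})$ if its gradients stay bounded. Ganedi and Kouhkouh [10] obtain $O(1/t)$ for a mollified, annealed flow that restores $c$-concavity, allowing power costs and vanishing densities. ASGA [5] is an accelerated proximal point method in the sense of Güler [11], and its rate is the best we know for the oracle (1).

**Stability and Growth Conditions.** Delalande and Mérigot [7] proved Hölder stability of Brenier maps. Mérigot later found the sharp exponent $1/4$; see [10, Section 1.2], which also bounds map errors by the dual gap. Growth conditions of this kind are known to speed up first-order methods [18]. These estimates concern $c$-concave potentials, however, and a projection-free method does not enforce $c$-concavity. We prove quartic growth on a larger set that (1) preserves, with an asymptotic constant controlled by $\mathcal A$.

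**Obstacle Problems.** The obstacle formulation of Hele-Shaw flow and its semigroup property are classical [8, 12]. We also use the Lewy–Stampacchia inequality [15] and Peyre's comparison of $W_2$ with the $\dot H^{-1}$ norm [17]. Short proofs of the versions we need are included.

## 3 Preliminaries

### 3.1 Notation

Let $\Omega\subset\mathbb R^d$ be compact and convex with nonempty interior, diameter $D$ and outer normal $\mathbf n$. On $\dot{\mathbb H}^1=H^1(\Omega)/\mathbb R$ write $\langle f,g\rangle=\int\nabla f\cdot\nabla g$, with norm $\|\cdot\|$ and dual norm $\|\cdot\|_{-1}$. For linear functionals on $H^1(\Omega)$, the inequality $\ell\le\ell'$ means $\ell[\zeta]\le\ell'[\zeta]$ for all $\zeta\ge0$. Densities act by integration.

**Assumption 1.** *The probability measure $\mu$ has a continuous density with $0<m\le\mu\le M$ on $\Omega$. The target $\nu$ is any probability measure on $\Omega$.*

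This is assumed throughout. Constants $C$ depend only on $(\Omega,m,M)$, and constants $C_d$ only on $d$.

### 3.2 The Dual Functional

Let $c(x,y)=|x-y|^2/2$ and $f^c(y)=\operatorname{ess\,inf}_x\{c(x,y)-f(x)\}$. The function $f^c$ is either Lipschitz or identically $-\infty$, and $\mathcal I$ is concave.

It is also upper semicontinuous. Indeed, if $f_j\to f$ with zero means, then $f_j^c\le D^2/2$, and $\limsup f_j^c\le f^c$ along an a.e. convergent subsequence, so Fatou's lemma applies. Hence (1) is well defined and nonexpansive. Moreover, $f=\operatorname{Prox}_\eta(y)$ exactly when $(f-y)/\eta$ is a supergradient of $\mathcal I$ at $f$.

Let $\tilde f$ be a $c$-concave maximizer, and put
$$\operatorname{gap}(f)=\mathcal I(\tilde f)-\mathcal I(f),\qquad F(\phi)=\operatorname{gap}(\tilde f-\phi).$$
Since the $c$-transform reverses order,
$$\mathcal I(f-w)\ge\mathcal I(f)-\int w\,d\mu\quad\text{and}\quad F(w)\le\int w\,d\mu\qquad\text{for }w\ge0.\tag{3}$$

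### 3.3 Jumps of the Brenier Map

The function $u=|x|^2/2-\tilde f$ extends to a convex function on $\mathbb R^d$ with subgradients in $\Omega$, and $T=\nabla u$. Let $J$ be the set of interior points where $u$ is not differentiable, and let $\Sigma=J\cup\partial\Omega$. Put $a=\operatorname{diam}\partial u$ on $J$. On $\partial\Omega$ put $a=(x-T)\cdot\mathbf n$, using the inner trace of $T$.

Up to an $\mathcal H^{d-1}$-null set, $\Sigma$ is covered by countably many $C^1$ hypersurfaces. On $J$ we have $a=|T^+-T^-|$ almost everywhere and $\Delta u|_J=a\,\mathcal H^{d-1}|_J$ [1, 2].

At $\mathcal H^{d-1}$-a.e. $y\in\partial\Omega$, the boundary has a tangent plane and $u|_{\partial\Omega}$ is differentiable. Then $\partial u(y)$ lies on a line parallel to $\mathbf n$, so
$$u(x)=u(y)+T(y)\cdot(x-y)+o(|x-y|)\qquad(x\in\Omega).\tag{4}$$

Define $\sigma(f)[\zeta]=\langle f,\zeta\rangle+d\int\zeta\,dx$. If $f$ is $c$-concave and $T_f=\mathrm{Id}-\nabla f$, the Gauss–Green formula gives
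$$\sigma(f)=\operatorname{div}T_f\big|_{\operatorname{int}\Omega}+(x-T_f)\cdot\mathbf n\;\mathcal H^{d-1}\big|_{\partial\Omega}\ \ge0.$$
In particular, $\tilde\sigma=\sigma(\tilde f)$ is a measure of mass $d|\Omega|$ with $\tilde\sigma|_\Sigma=a\,\mathcal H^{d-1}|_\Sigma$. Applying Gauss–Green on balls and using convexity of $\Omega$,
$$\Delta u(B_r(y))+\tilde\sigma(B_r(y))\le Cr^{d-1},\qquad \tilde\sigma(B_r(y))=o(r^{d-1})\ \text{ for }y\notin\Sigma.\tag{5}$$

### 3.4 The Obstacle Problem

**Lemma 2.** *Let $\ell$ be a bounded linear functional on $H^1(\Omega)$ with $\ell[1]>0$. There is a unique $w\ge0$ such that $\lambda=\ell+\langle w,\cdot\rangle$ satisfies $\lambda\ge0$ and $\lambda[w]=0$. Moreover:*

*(a) if $v\ge0$ and $\ell+\langle v,\cdot\rangle\ge0$, then $w\le v$;*

*(b) if $\ell'\ge0$ and $\ell'\ge\ell$, then $\lambda\le\ell'$.*

For $s>0$, let $S_s\phi$ be the solution $w$ for $\ell=s\mu-\langle\phi,\cdot\rangle$. The family $(S_s)$ is the obstacle form of a Hele-Shaw-type flow with source $\mu$.

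## 4 Main Results

Lemmas 2–4 and Proposition 5 are proved in Appendix A, and the theorems in Appendix B. As in [5], the step size $\eta>0$ is fixed and $t$ counts calls to (1).

### 4.1 Invariant Sets and Comparison with the Obstacle Flow

Consider the closed convex sets
$$\mathcal C=\{f:\sigma(f)\ge0\},\qquad\mathcal K=\{g:\langle g,\cdot\rangle\le\mu\}.$$
Both contain $0$, and $-\mathcal C\subset(d/m)\mathcal K$. In the interior of $\Omega$, membership in $\mathcal C$ asks only that $|x|^2/2-f$ be subharmonic, rather than convex.

**Lemma 3 (Invariance).**

*(i) Every supergradient of $\mathcal I$ belongs to $\mathcal K$.*

*(ii) $\operatorname{Prox}_\eta(\mathcal C)\subset\mathcal C$ for every $\eta>0$.*

*(iii) For $f\in\theta\mathcal K$ there is $\hat f\in\mathcal C\cap\theta\mathcal K$ with $\mathcal I(\hat f)\ge\mathcal I(f)$.*

Some such restriction is necessary for a growth condition. On the whole space, a small and rapidly oscillating $\phi$ has $\|\phi\|=1$ while $F(\phi)$ is arbitrarily small.

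Let $R_x(x')=u(x')-u(x)-T(x)\cdot(x'-x)$, and define
$$e_r(x)=\max_{x'\in\Omega}\Big\{R_x(x')-\frac{|x'-x|^2}{2r}\Big\},\qquad E(s)=\int e_{4/(ms)}\,d\mu,\qquad\delta(s)=\operatorname{dist}(\tilde f,s\mathcal K).$$

**Lemma 4 (Comparison).** *For $\phi\in\dot{\mathbb H}^1$, $g\in\mathcal K$ and $s>0$, we have $\|S_s\phi\|=\operatorname{dist}(\phi,s\mathcal K)$ and*
$$F(\phi)\ge\langle\phi,g\rangle-\tfrac s2\|g\|^2-E(s),\tag{6}$$
$$\|\phi\|^2\le\operatorname{dist}(\phi,s\mathcal K)^2+2sF(\phi)+2sE(s).\tag{7}$$
*If $\tilde f-\phi_k$ is the result of $k$ steps of (1) from $\tilde f-\phi$, then*
$$\|\phi_k-S_{s+k\eta}\phi\|^2\le2sF(\phi)+2(s+k\eta)E(s).\tag{8}$$

The transport problem now enters only through $\delta$ and $E$.

**Proposition 5.** *For $s\ge1$, $\delta(s)^2\le C/s$ and $E(s)\le C/s^2$. Moreover,*
$$\lim_{s\to\infty}s\,\delta(s)^2=\mathcal A,\qquad\limsup_{s\to\infty}s^2E(s)\le\frac{C_dM}{m^2}\int_Ja^3\,d\mathcal H^{d-1}.$$

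The boundary contributes to the first limit but not to the second. This is why the exact law below covers boundary layers.

### 4.2 Proximal Ascent Without Momentum

Let $f^{(0)}=0$ and $f^{(t+1)}=\operatorname{Prox}_\eta(f^{(t)})$. Write
$$F_t=\operatorname{gap}(f^{(t)}),\qquad N_t=\|\tilde f-f^{(t)}\|^2=\int_\Omega\big|T-(\mathrm{Id}-\nabla f^{(t)})\big|^2\,dx.$$

**Theorem 6 (Uniform rate).** *For every target $\nu$ and every $t\ge1$,*
$$N_t\le\frac{C(1+\eta)}{\eta t},\qquad F_t\le\frac{C(1+\eta)}{(\eta t)^2}.$$
*If $T$ is $L$-Lipschitz and $\mathcal A=0$, then*
$$2\eta F_{t+1}\le N_t\le\Big(1+\frac{\eta m}{\max(d,4)L}\Big)^{-t}N_0.$$

In the next two theorems, $Q=C_d(M/m)^2$ for a suitable $C_d$.

**Theorem 7 (Lower bound).** *As $\theta\to\infty$, uniformly over $f\in\theta\mathcal K$,*
$$\|\tilde f-f\|^2\ge\frac{\mathcal A-o(1)}\theta,\qquad\operatorname{gap}(f)\ge\frac{\mathcal A/Q-o(1)}{\theta^2}.$$

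By Lemma 3(i), this covers every nonnegative combination of supergradients with total weight at most $\theta$. In particular it covers explicit SGA started at zero, whenever its gradients exist, with $\theta$ the sum of its step sizes.

**Theorem 8 (Cubic law).** *As $t\to\infty$, all limit points of $\eta tN_t$ lie in $[\mathcal A,Q\mathcal A]$, and all limit points of $(\eta t)^2F_t$ lie in $[\mathcal A/Q,Q\mathcal A]$. If $\mathcal H^{d-1}(J)=0$, then*
$$\eta t\,N_t\to\mathcal A,\qquad(\eta t)^2F_t\to\frac{\mathcal A}2,\qquad\|\tilde f-f^{(t)}-S_{\eta t}\tilde f\|=o(t^{-1/2}).$$

For a Lipschitz Brenier map there are thus only two possibilities. Either convergence is geometric, or $F_t\sim\mathcal A/(2\eta^2t^2)$ with $\mathcal A>0$.

### 4.3 Proximal Ascent With Momentum

Extrapolated points need not lie in $\mathcal C$. We therefore use momentum to approximate long proximal steps, whose exact values do lie in $\mathcal C$. The inner loop below is a proximal form of Nesterov's method for strongly convex objectives [16].

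> **Algorithm 1: Anchored accelerated Sobolev ascent**
>
> **Input:** step size $\eta$ and number of stages $n$. Set $p_0=0$.
>
> For $j=1,\dots,n$, set $\alpha=2^{-j}$ and $f=z=p_{j-1}$, and repeat the following $2^j(3(n-j)+8)$ times:
> $$v\leftarrow(1-\alpha)z+\alpha p_{j-1},\qquad y\leftarrow(1-\alpha)f+\alpha v,$$
> $$f\leftarrow\operatorname{Prox}_\eta(y),\qquad z\leftarrow v+(f-y)/\alpha.$$
> End the stage by setting $p_j=f$.
>
> **Output:** $p_n$.

**Theorem 9 (Quartic rate).** *Algorithm 1 makes $t\le22\cdot2^n$ calls to (1), and*
$$\operatorname{gap}(p_n)\le C_\eta\,t^{-4},\qquad\|\tilde f-p_n\|^2\le C_\eta\,t^{-2},$$
*where $C_\eta$ depends only on $(\Omega,m,M,\eta)$. Both $p_n$ and the $t$-th iterate of ASGA started at zero lie in $\eta t^2\mathcal K$. Hence, if $\mathcal A>0$, both orders are exact for Algorithm 1, and ASGA cannot improve on them.*

**Table 1.** Guarantees for the unregularized dual gap.

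| Method | Step | Main hypothesis | Rate |
|---|---|---|---|
| SGA [14] | Explicit | Bounded gradients | $O(t^{-1/2})$ |
| Mollified ascent [10] | Continuous time | Bounded densities | $O(t^{-1})$ |
| ASGA [5] | Oracle (1) | Concavity | $O(t^{-2})$ |
| No momentum (Theorem 6) | Oracle (1) | Assumption 1 | $O(t^{-2})$ |
| Algorithm 1 (Theorem 9) | Oracle (1) | Assumption 1 | $O(t^{-4})$ |

## 5 Examples

**A cube and a ball.** Let $d\ge2$ and let $\mu$ be uniform. Let $\nu$ have a positive Hölder density on $\Omega$ and a mean different from that of $\mu$.

If $\Omega$ is a cube, reflect both densities evenly to a torus. The periodic optimal map between positive Hölder densities is unique and is a $C^1$ diffeomorphism [6]. By uniqueness it commutes with the reflections, so it preserves the hyperplane of each face. By monotonicity it preserves each copy of the cube, and it therefore restricts to $T$. Thus $T$ is Lipschitz, $\mathcal A=0$, and convergence is geometric.

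If $\Omega$ is a ball, then $J=\emptyset$, because Brenier potentials between densities bounded above and below on convex domains are $C^1$ in the interior [4]. Suppose $\mathcal A=0$. Strict convexity of $\Omega$ gives $T(x)=x$ almost everywhere on $\partial\Omega$, so $\tilde f$ is constant there by (4). Then
$$\int_\Omega(x-T)\,dx=\int_{\partial\Omega}\tilde f\,\mathbf n\,d\mathcal H^{d-1}=0,$$
which contradicts the assumption on the means. Hence $\mathcal A>0$ and $F_t\sim\mathcal A/(2\eta^2t^2)$, however smooth $\nu$ is.

**An interior jump.** Let $\Omega=[-1,1]$, $\mu=\frac12$ and $\nu=\frac12(\delta_{-p}+\delta_q)$ with $p,q\in(0,1)$. Here $f\in\mathcal C$ means that $P=x-f'$ is nondecreasing with values in $[-1,1]$. On $\mathcal C$,
$$-\mathcal I(f)=\text{const}+\frac12\int\big[(1-x)P+(-p-P)_++(q-P)_+\big]\,dx.$$
Minimizing each proximal objective pointwise gives, with $\beta=1+\eta t/2$,
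$$P_t(x)=\min(q,\beta x)\ \text{ on }[0,q],\qquad P_t(x)=\max\big(q,1-\beta(1-x)\big)\ \text{ on }[q,1],$$
and similarly for $x<0$. These functions satisfy the constraint, so by Lemma 3(ii) they are the iterates. Therefore
$$N_t=\frac{2\,[p^3+q^3+(1-p)^3+(1-q)^3]}{3(2+\eta t)}.$$
The jump $a=p+q$ contributes $(p^3+q^3)/(3\mu)$ to $\lim\eta tN_t$. This equals $a^3/(12\mu)$ when $p=q$, and approaches $a^3/(3\mu)$ as $p/q\to0$. So the coefficient $1/12$ in the lower bound is sharp, and the hypothesis on $J$ in the exact law cannot be dropped.

## 6 Conclusion

Sobolev proximal ascent is limited by how fast it can build jumps in the transport map, including the artificial jumps created by the Neumann condition. This gives rates $t^{-2}$ without momentum and $t^{-4}$ with it, and an exact constant when all jumps lie on the boundary.

**Limitations and future work.** The upper bounds count exact proximal steps and require a source density bounded below. They do not cover explicit steps or barycenters. Theorem 7 concerns nonnegative combinations of supergradients and is not a lower bound for arbitrary oracle algorithms. We have not determined the best constant $Q$ when interior jumps are present, nor whether unmodified ASGA attains $O(t^{-4})$.

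## A Proofs of the Structural Estimates

### A.1 Proof of Lemma 2: The Obstacle Problem

By Poincaré's inequality and $\ell[1]>0$, the functional $\frac12\|w\|^2+\ell[w]$ is coercive on the cone $\{w\ge0\}\subset H^1$. Its optimality conditions are $\lambda\ge0$ and $\lambda[w]=0$. They imply $\lambda[\zeta]=0$ whenever $0\le\zeta\le w$.

For (a), let $\zeta=(w-v)_+$. Then $\lambda[\zeta]=0$, so $\|\zeta\|^2=\langle w-v,\zeta\rangle\le0$. Hence $\zeta$ is constant, and it vanishes because $\lambda[1]>0$. Uniqueness follows from (a).

For (b), take $\zeta\ge0$ and $\xi=(\varepsilon\zeta-w)_+$. Since $0\le\varepsilon\zeta-\xi\le w$,
$$\varepsilon\lambda[\zeta]=\lambda[\xi]=\ell[\xi]+\int_{\{\xi>0\}}\nabla w\cdot(\varepsilon\nabla\zeta-\nabla w)\le\varepsilon\ell'[\zeta]+\frac{\varepsilon^2}4\|\zeta\|^2.$$
Divide by $\varepsilon$ and let $\varepsilon\downarrow0$. ∎

### A.2 Proof of Lemma 3: Invariance

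If $g$ is a supergradient at $f$, then $\mathcal I(f-\zeta)\le\mathcal I(f)-\langle g,\zeta\rangle$. Together with (3), this gives (i).

Now let $\mathcal I(f)>-\infty$; otherwise (iii) holds with $\hat f=0$. Apply Lemma 2 to $\ell=\sigma(f)$ and put $\hat f=f+w$. Then $\hat f\in\mathcal C$ and $\sigma(\hat f)[w]=0$. Since $f^{cc}\ge f$ and $f^{cc}\in\mathcal C$, part (a) gives $f\le\hat f\le f^{cc}$. Hence $\hat f^c=f^c$ and $\mathcal I(\hat f)\ge\mathcal I(f)$.

The condition $f\in\theta\mathcal K$ is equivalent to $\sigma(f)\le d+\theta\mu$, so part (b) proves (iii).

Finally, for $y\in\mathcal C$ we have $\langle\hat f-y,w\rangle=-\sigma(y)[w]\le0$. Therefore
$$\|f-y\|^2\ge\|\hat f-y\|^2+\|w\|^2.$$
If $f=\operatorname{Prox}_\eta(y)$, optimality forces $\|w\|=0$, which proves (ii). ∎

### A.3 Proof of Lemma 4: Comparison

**Step 1 (proof of (6)).** We may assume $F(\phi)<\infty$. The functional $\rho=\mu-\langle g,\cdot\rangle$ is positive with $\rho[1]=1$, so it acts on smooth functions as a probability measure on $\Omega$. The curve $(1-\tau)\mu+\tau\rho$ solves the continuity equation with flux $-\nabla g$ and dominates $(1-\tau)m\,dx$. The Wasserstein distance is at most the length of this curve [3, Theorem 8.3.1], so, as in [17],
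$$W_2(\mu,\rho)\le\int_0^1\frac{\|g\|\,d\tau}{\sqrt{(1-\tau)m}}=\frac{2\|g\|}{\sqrt m}.$$

Put $f=\tilde f-\phi$ and $b(x)=c(x,T(x))-f(x)-f^c(T(x))$, so that $F(\phi)=\int b\,d\mu$. For almost every $x$ and $x'$, the bound $f^c(T(x))\le c(x',T(x))-f(x')$ gives
$$b(x)\ge\phi(x)-\phi(x')-R_x(x')\ge\phi(x)-\phi(x')-\frac{|x-x'|^2}{2r}-e_r(x).$$

Because $\rho$ may be singular, we smooth in $x'$. Let $\phi^\varepsilon(x')$ be the average of $\phi((1-\varepsilon)x'+\varepsilon z)$ over a smooth probability density in $z$ supported inside $\Omega$. Then $\phi^\varepsilon$ is smooth on $\Omega$ and converges to $\phi$ in $H^1$. For almost every $x$ and *every* $x'\in\Omega$,
$$b(x)\ge\phi(x)-\phi^\varepsilon(x')-\frac{(|x-x'|+\varepsilon D)^2}{2r}-e_r(x).$$
Integrate against an optimal coupling of $\mu$ and $\rho$ and let $\varepsilon\downarrow0$:
$$F(\phi)\ge\langle\phi,g\rangle-\frac{2\|g\|^2}{mr}-\int e_r\,d\mu.$$
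The choice $r=4/(ms)$ gives (6).

**Step 2 (proof of (7)).** Let $w_0=S_s\phi$ and $g_0=(\phi-w_0)/s$. The conditions of Lemma 2 read
$$g_0\in\mathcal K,\qquad\langle g_0,w_0\rangle=\int w_0\,d\mu.\tag{9}$$
Thus $\langle g-g_0,w_0\rangle\le0$ for all $g\in\mathcal K$. So $sg_0$ is the projection of $\phi$ onto $s\mathcal K$, and $\|w_0\|=\operatorname{dist}(\phi,s\mathcal K)$. Applying (6) with $g_0$ gives
$$\|\phi-w_0\|^2+2s\int w_0\,d\mu\le2sF(\phi)+2sE(s).\tag{10}$$
By (9), the left side equals $\|\phi\|^2-\|w_0\|^2$. This proves (7).

**Step 3 (semigroup property).** Let $w=S_s\phi$ and $w'=S_\eta w$, with associated functionals $\lambda$ and $\lambda'$. Lemma 2(a), applied with $v=w$, gives $w'\le w$. Hence $\lambda[w']=0$. The functional
$$\lambda+\lambda'=(s+\eta)\mu-\langle\phi,\cdot\rangle+\langle w',\cdot\rangle$$
is therefore nonnegative and vanishes on $w'$. By uniqueness, $S_\eta S_s=S_{s+\eta}$.

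**Step 4 (proof of (8)).** For $j\ge1$, put
$$w_j=S_{s+j\eta}\phi,\qquad g_j=\frac{w_{j-1}-w_j}\eta,\qquad h_j=\frac{\phi_{j-1}-\phi_j}\eta\in\partial F(\phi_j).$$
By Step 3, each pair $(g_j,w_j)$ satisfies (9). Consequently $\eta\|g_j\|^2\le\int(w_{j-1}-w_j)\,d\mu$. By (3), also $F(w_j)\le\langle g_j,w_j\rangle$. Convexity and (6) now give
$$\langle h_j,\phi_j-w_j\rangle\ge F(\phi_j)-F(w_j)\ge\langle g_j,\phi_j-w_j\rangle-\tfrac s2\|g_j\|^2-E(s).$$
Since $\phi_{j-1}-w_{j-1}=\phi_j-w_j+\eta(h_j-g_j)$, it follows that
$$\|\phi_j-w_j\|^2\le\|\phi_{j-1}-w_{j-1}\|^2+s\int(w_{j-1}-w_j)\,d\mu+2\eta E(s).$$
Summing over $j\le k$ and using (10) proves (8). ∎

### A.4 Proof of Proposition 5: The Estimates for $E$

At a differentiability point $x\in\Omega$, define
$$h_r(x)=\max\{|x'-x|:\ x'\in\Omega,\ R_x(x')\ge|x'-x|^2/(2r)\},$$
and set $h_r=0$ elsewhere. For $p\in\partial u(x')$ we have
$$R_x(x')\le|x'-x|\,|p-T(x)|,\tag{11}$$
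so $h_r\le2rD$. The function $R_x$ is nonnegative and subharmonic, and it vanishes at $x$. The mean value inequality and the formula for spherical means give
$$e_r(x)\le\sup_{|x'-x|\le h_r(x)}R_x(x')\le C_d\int_0^{2h_r(x)}\varrho^{1-d}\,\Delta u(B_\varrho(x))\,d\varrho.$$
Integrate in $x$, apply Fubini's theorem, and substitute $x=y+r\xi$:
$$\int_\Omega e_r\,dx\le C_dr^2\int\Psi_r\,d(\Delta u),\qquad\Psi_r(y)=\int_0^{4D}\varrho^{1-d}\,\big|\{\xi\in B_\varrho(0):2h_r(y+r\xi)\ge r\varrho\}\big|\,d\varrho.$$
We have $\Psi_r\le C_dD^2$, and $\Psi_r(y)=0$ if $\operatorname{dist}(y,\Omega)>4Dr$. With (5), this proves $E(s)\le C/s^2$ for $s\ge1$.

Now let $r\downarrow0$. For interior $y$, (11) and upper semicontinuity of $\partial u$ give $\limsup h_r(y+r\xi)/r\le2\operatorname{diam}\partial u(y)$. Hence
$$\limsup_{r\downarrow0}\Psi_r(y)\le C_d\,(\operatorname{diam}\partial u(y))^2.$$

Next let $y\in\partial\Omega$ be a point as in (4), and put $x=y+r\xi$. If $\xi\cdot\mathbf n>0$, then $h_r(x)=0$. If $\xi\cdot\mathbf n<0$, then for small $r$ the set $\Omega$ contains a ball around $x$ of radius proportional to $r$. By (4) and convexity, the subgradients of $u$ at $x$ tend to $T(y)$. Thus $R_x(x')=o(r)$ uniformly for $x'\in\Omega$ with $|x'-x|\le2rD$, and so $h_r(x)=o(r)$. Therefore $\Psi_r(y)\to0$.

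By (5), $\Delta u$ does not charge $\mathcal H^{d-1}$-null sets. The reverse Fatou lemma now yields
$$\limsup_{r\downarrow0}r^{-2}\int_\Omega e_r\,dx\le C_d\int_Ja^2\,d(\Delta u)=C_d\int_Ja^3\,d\mathcal H^{d-1}.$$
Using $\mu\le M$ and $r=4/(ms)$ finishes the proof. ∎

### A.5 Proof of Proposition 5: The Estimates for $\delta$

Suppose $0\le\sigma'\le s\mu$ is a density with the same mass as $\tilde\sigma$. The Neumann problem $\sigma(f)=\sigma'$ has a solution $f\in s\mathcal K$, so $\delta(s)\le\|\tilde\sigma-\sigma'\|_{-1}$.

**Step 1 (smoothing).** Let $0\le\omega\le\tilde\sigma$ and $0<\varepsilon\le1$. Let $\omega_\varepsilon$ be the image of $\omega\otimes\operatorname{Unif}(\Omega)$ under $(y,z)\mapsto(1-\varepsilon)y+\varepsilon z$. By (5), for a constant $C_1=C_1(\Omega)$,
$$\omega_\varepsilon(x)\le C\varepsilon^{-d}\omega(B_{2\varepsilon D}(x))\le\frac{C_1}\varepsilon,\qquad\|\omega_\varepsilon\|_{L^2}^2\le C\varepsilon^{-d}\int\omega(B_{3\varepsilon D}(y))\,d\omega(y).$$
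Differentiating $\int\zeta\,d\omega_\varepsilon$ in $\varepsilon$ gives $\|\omega-\omega_\varepsilon\|_{-1}\le D\int_0^\varepsilon\|\omega_\tau\|_{L^2}\,d\tau$. The two parts of (5) and dominated convergence then imply
$$\|\omega-\omega_\varepsilon\|_{-1}^2\le C\varepsilon,\qquad\limsup_{\varepsilon\downarrow0}\varepsilon^{-1}\|\omega-\omega_\varepsilon\|_{-1}^2\le C\,\omega(\Sigma).\tag{12}$$
Taking $\omega=\tilde\sigma$ and $\varepsilon=C_1/(ms)$ proves $\delta(s)^2\le C/s$ for $s\ge C_1/m$. For smaller $s$, use $\delta(s)^2\le\|\tilde f\|^2\le D^2|\Omega|$.

**Step 2 (sharp upper bound).** Fix $\kappa\in(0,\frac12)$. By rectifiability, choose finitely many disjoint compact sets $\Sigma_i$, each contained in $J$ or in $\partial\Omega$, with the following properties:

- $\tilde\sigma(\Sigma\setminus\bigcup_i\Sigma_i)\le\kappa^2$;
- $\Sigma_i$ lies on a $\kappa$-Lipschitz graph in a unit direction $v_i$;
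- on boundary pieces, $v_i$ points into the interior of $\Omega$.

Put $k_i=2$ for interior pieces and $k_i=1$ for boundary pieces. Then the integrand of (2) on $\Sigma_i$ is $a^3/(3k_i^2\mu)$.

Let $s'=(1-2\kappa)s$. Let $\gamma(y)\ge(1+\kappa^2)^{-1/2}$ be the cosine of the angle between $v_i$ and the normal line of the graph, and put
$$l(y)=\frac{a(y)}{k_i\,\gamma(y)\,s'\mu(y)}.$$
Spread the mass $a\,d\mathcal H^{d-1}(y)$ uniformly over the segment $y+zv_i$, where $|z|\le l(y)$ for interior pieces and $0\le z\le l(y)$ for boundary pieces. For large $s$, these segments are disjoint and lie in $\Omega$.

The volume element is $\gamma\,dz\,d\mathcal H^{d-1}$. The resulting density is therefore $s'\mu(y)$, which for large $s$ is at most $(1-\kappa)s\mu$ by continuity. The spreading is realized by a flux parallel to $v_i$ of magnitude $s'\mu(y)(l(y)-|z|)$. Its squared $L^2$ norm bounds the squared $\|\cdot\|_{-1}$ error, and equals
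$$\sum_i\int_{\Sigma_i}\frac{a^3}{3k_i^2\gamma^2s'\mu}\,d\mathcal H^{d-1}\le\frac{(1+\kappa^2)\mathcal A}{s'}.$$
Smooth the rest of $\tilde\sigma$ by Step 1 with $\varepsilon=C_1/(\kappa ms)$. This adds density at most $\kappa s\mu$. By (12),
$$\limsup_{s\to\infty}\sqrt s\,\delta(s)\le\Big(\frac{(1+\kappa^2)\mathcal A}{1-2\kappa}\Big)^{1/2}+C\sqrt\kappa.$$
Letting $\kappa\downarrow0$ gives $\limsup s\,\delta(s)^2\le\mathcal A$.

**Step 3 (sharp lower bound).** After refining the pieces, choose constants with $0\le a_i\le a$ on $\Sigma_i$ and $\mu_i\ge\mu$ near $\Sigma_i$. This can be done so that
$$\mathcal A'=\sum_i\frac{a_i^3\,\mathcal H^{d-1}(\Sigma_i)}{3k_i^2\mu_i}$$
is as close to $\mathcal A$ as desired.

For a compact subset of a Lipschitz graph, Minkowski content equals Hausdorff measure [9, 3.2.39]. For a boundary piece, the part of its $h$-neighborhood outside $\Omega$ has volume at least $h\,\mathcal H^{d-1}(\Sigma_i)$. This follows from the coarea formula, since projection onto $\Omega$ is $1$-Lipschitz. In both cases,
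$$|\{x\in\Omega:\operatorname{dist}(x,\Sigma_i)\le h\}|\le\big(k_i\mathcal H^{d-1}(\Sigma_i)+o(1)\big)h.\tag{13}$$

Consider the test function
$$\zeta=\sum_i\frac{\chi_i^2}{2s\mu_i},\qquad\chi_i=\Big(\frac{a_i}{k_i}-s\mu_i\operatorname{dist}(\cdot,\Sigma_i)\Big)_+.$$
For large $s$ the supports are disjoint, and $s\mu\zeta+\frac12|\nabla\zeta|^2\le\sum_i\chi_i^2$. For every $f\in s\mathcal K$,
$$\tfrac12\|\tilde f-f\|^2\ge\langle\tilde f-f,\zeta\rangle-\tfrac12\|\zeta\|^2\ge\int\zeta\,d\tilde\sigma-d\int\zeta\,dx-\sum_i\int_\Omega\chi_i^2\,dx.$$
The first term on the right is at least $3\mathcal A'/(2s)$. By (13), the second is $O(s^{-2})$ and the sum is at most $(\mathcal A'+o(1))/s$. Hence $\liminf s\,\delta(s)^2\ge\mathcal A'$. ∎

## B Proofs of the Convergence Theorems

### B.1 Quartic Growth on $\mathcal C$

Let $f\in\mathcal C$ and $\phi=\tilde f-f$. Since $-f\in(d/m)\mathcal K$ and $\mathcal K$ is convex,
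$$\operatorname{dist}(\phi,s\mathcal K)\le\delta(s-d/m)\qquad(s>d/m).\tag{14}$$
By (7) and Proposition 5, there are $\Gamma$ and $s_0$, depending only on $(\Omega,m,M)$, such that
$$\|\phi\|^2\le2sF(\phi)+\Gamma/s\qquad(s\ge s_0).\tag{15}$$
Enlarge $\Gamma$ so that $2\Gamma\ge s_0D^2|\Omega|$. Choosing $s=2\Gamma/\|\phi\|^2$ gives
$$F(\phi)\ge\frac{\|\phi\|^4}{8\Gamma}\qquad\text{if }f\in\mathcal C\text{ and }\|\phi\|^2\le D^2|\Omega|.\tag{16}$$

Put $\Gamma_\infty=\mathcal A+2\limsup s^2E(s)$. Since $\int_Ja^3\le12M\mathcal A$, we can choose $Q=C_d(M/m)^2$ so that $16\Gamma_\infty\le Q\mathcal A$. For fixed $(\mu,\nu)$ and any $\Gamma'>\Gamma_\infty$, inequality (15) holds with $\Gamma'$ for all large $s$. Consequently (16) holds with $\Gamma'$ for all small $\|\phi\|$.

### B.2 Proof of Theorem 6: Uniform Rate

By Lemma 3, $f^{(t)}\in\mathcal C\cap\eta t\mathcal K$. Let $\phi_t=\tilde f-f^{(t)}$ and $h_t=(\phi_{t-1}-\phi_t)/\eta\in\partial F(\phi_t)$. Convexity gives
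$$N_{t-1}-N_t=2\eta\langle h_t,\phi_t\rangle+\eta^2\|h_t\|^2\ge2\eta F_t,\qquad F_{t-1}-F_t\ge\eta\|h_t\|^2.\tag{17}$$
In particular, $N_t\le N_0\le D^2|\Omega|$, and
$$2\eta(t-j)F_t\le N_j-N_t\qquad(j<t).\tag{18}$$
By (16) and (17), $N_{t-1}\ge N_t(1+\eta N_t/(4\Gamma))$. So, unless $N_t=0$,
$$\frac1{N_t}-\frac1{N_{t-1}}\ge\frac{\eta}{4\Gamma+\eta N_t}.\tag{19}$$
Summation gives $N_t\le(4\Gamma+\eta N_0)/(\eta t)$. Taking $j=\lfloor t/2\rfloor$ in (18) gives the bound on $F_t$.

Suppose now that $T$ is $L$-Lipschitz and $\mathcal A=0$, and put $s=\max(d,4)L/m$. Then $R_x(x')\le L|x'-x|^2/2$ on $\Omega$, so $E(s)=0$. Also
$$\langle\phi_t,\cdot\rangle=\tilde\sigma-\sigma(f^{(t)})\le dL\le s\mu,$$
so $\phi_t\in s\mathcal K$. Inequality (7) gives $N_t\le2sF_t$, and (17) gives $N_{t-1}\ge(1+\eta/s)N_t$. ∎

### B.3 Proof of Theorem 7: Lower Bound

The first inequality is contained in Proposition 5. For the second, assume $\mathcal A>0$. By Lemma 3(iii), we may take $f\in\mathcal C\cap\theta\mathcal K$. Use (15) with $\Gamma'=2\Gamma_\infty$ and $s=2\Gamma'\theta/\mathcal A$:
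$$\frac{\mathcal A-o(1)}\theta\le\|\tilde f-f\|^2\le\frac{8\Gamma_\infty\theta}{\mathcal A}\operatorname{gap}(f)+\frac{\mathcal A}{2\theta}.$$
Thus $\theta^2\operatorname{gap}(f)\ge\mathcal A^2/(16\Gamma_\infty)-o(1)\ge\mathcal A/Q-o(1)$. ∎

### B.4 Proof of Theorem 8: Cubic Law

**Step 1 (two-sided bounds).** The lower bounds follow from Theorem 7 with $\theta=\eta t$. Since $N_t\to0$, inequality (19) eventually holds with any $\Gamma'>\Gamma_\infty$. Therefore $\limsup\eta tN_t\le4\Gamma_\infty$. Then (18) with $j=\lfloor t/2\rfloor$ gives $\limsup(\eta t)^2F_t\le8\Gamma_\infty$.

**Step 2 (the map error).** Assume from now on that $\mathcal H^{d-1}(J)=0$, so $E(s)=o(s^{-2})$. Fix $\varepsilon\in(0,1)$ and put
$$j=\lceil\varepsilon t\rceil,\qquad k=t-j,\qquad s=\varepsilon^3\eta t.$$
Apply (8) starting from $\phi_j$, and use (14):
$$\sqrt{N_t}\le\delta(s+k\eta-d/m)+\big(2sF_j+2(s+k\eta)E(s)\big)^{1/2}.$$
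Proposition 5 and Step 1 give
$$\limsup_{t\to\infty}\sqrt{\eta tN_t}\le\sqrt{\mathcal A/(1-\varepsilon)}+4\sqrt{\Gamma_\infty\varepsilon}.$$
Letting $\varepsilon\downarrow0$ proves $\eta tN_t\to\mathcal A$.

The point $\tilde f-S_{\eta t}\tilde f$ is the projection of $\tilde f$ onto $\eta t\mathcal K$, and this set contains $f^{(t)}$. Hence
$$\|\tilde f-f^{(t)}-S_{\eta t}\tilde f\|^2\le N_t-\delta(\eta t)^2=o(1/t).$$

**Step 3 (the gap).** Inequality (18) with $j=\lfloor(1-\varepsilon)t\rfloor$ gives
$$\limsup_{t\to\infty}(\eta t)^2F_t\le\frac{\mathcal A}{2(1-\varepsilon)}.$$
For the reverse bound, $h_i\in\mathcal K$ by Lemma 3(i). So (6) and the identity in (17) give, for any $s>0$,
$$N_{i-1}-N_i\le2\eta\big(F_i+E(s)\big)+(s+\eta)\,\eta\|h_i\|^2.$$
Sum over $j<i\le t$ and use the last inequality in (17):
$$N_j-N_t\le2\eta(t-j)\big(F_j+E(s)\big)+(s+\eta)F_j.$$
Take $t=\lceil(1+\varepsilon)j\rceil$ and $s=\varepsilon^2\eta j$. This yields
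$$\liminf_{j\to\infty}(\eta j)^2F_j\ge\frac{\mathcal A}{(1+\varepsilon)(2+\varepsilon)}.$$
Let $\varepsilon\downarrow0$. ∎

### B.5 Proof of Theorem 9: Quartic Rate

**Step 1 (one stage).** Fix a stage with anchor $p=p_{j-1}$, and put
$$\Lambda=\eta/\alpha^2=4^j\eta,\qquad P(f)=\operatorname{gap}(f)+\frac{\|f-p\|^2}{2\Lambda},\qquad q=\arg\min P=\operatorname{Prox}_\Lambda(p).$$
In one inner iteration, $g=(f^+-y)/\eta$ is a supergradient of $\mathcal I$ at $f^+$, and
$$z^+=(1-\alpha)z+\alpha(p+\Lambda g),\qquad f^+=(1-\alpha)f+\alpha z^+.\tag{20}$$
Let $G=-g+(f^+-p)/\Lambda\in\partial P(f^+)$. Then $z^++\alpha\Lambda G=(1-\alpha)z+\alpha f^+$, so
$$\|z^+-q\|^2+2\alpha\Lambda\langle G,z^+-q\rangle\le(1-\alpha)\|z-q\|^2+\alpha\|f^+-q\|^2.$$
We also have $\alpha(z^+-q)=(1-\alpha)(f^+-f)+\alpha(f^+-q)$. Strong convexity of $P$ therefore gives
$$\alpha\langle G,z^+-q\rangle\ge P(f^+)-(1-\alpha)P(f)-\alpha P(q)+\frac\alpha{2\Lambda}\|f^+-q\|^2.$$
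Together, these show that $P(f)-P(q)+\|z-q\|^2/(2\Lambda)$ contracts by the factor $1-\alpha$ at each iteration. Its initial value is $\operatorname{gap}(p)-\operatorname{gap}(q)\le\operatorname{gap}(p)$.

Put $\epsilon_j=e^{-3(n-j)-8}\le16^{j-n}/2048$. At the end of the stage, strong convexity and $P(q)\le P(\tilde f)$ give
$$\|p_j-q\|^2\le2\Lambda\epsilon_j\operatorname{gap}(p_{j-1}),\qquad\operatorname{gap}(p_j)\le\frac{\|p_{j-1}-\tilde f\|^2}{2\Lambda}+\epsilon_j\operatorname{gap}(p_{j-1}).\tag{21}$$

**Step 2 (exact long steps).** Let $q_0=0$ and $q_j=\operatorname{Prox}_{4^j\eta}(q_{j-1})$. These points lie in $\mathcal C$. By (16) and (17), the numbers $x_j=4^j\|q_j-\tilde f\|^2$ satisfy $x_j^2\le16\Gamma x_{j-1}/\eta$. Hence
$$\|q_j-\tilde f\|\le B2^{-j},\qquad\text{where }B^2=\max\{16\Gamma/\eta,\ D^2|\Omega|,\ \eta D^2\}.$$

**Step 3 (accumulated error).** We prove by induction on $j\le n$ that
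$$\|p_j-q_j\|\le B\,2^{j-2n},\qquad\operatorname{gap}(p_j)\le\frac{16B^2}\eta\,16^{-j}.$$
This holds for $j=0$, since $\operatorname{gap}(0)\le D^2/2$. If it holds for $j-1$, then $\|p_{j-1}-\tilde f\|\le4B2^{-j}$. So (21) gives
$$\operatorname{gap}(p_j)\le(8+256\epsilon_j)\frac{B^2}\eta16^{-j},\qquad\|p_j-\operatorname{Prox}_{4^j\eta}(p_{j-1})\|^2\le512\,\epsilon_jB^24^{-j}\le\big(B2^{j-1-2n}\big)^2.$$
Nonexpansiveness of the proximal map completes the induction.

The number of calls is $t=\sum_j2^j(3(n-j)+8)$, so $8\cdot2^n\le t\le22\cdot2^n$. The case $j=n$ gives both upper bounds.

**Step 4 (total weights).** By (20) and Lemma 3(i), $p_j\in p_{j-1}+4^j\eta\mathcal K$. Thus $p_n\in\frac43\,4^n\eta\mathcal K\subset\eta t^2\mathcal K$.

In ASGA, $\alpha_k=3/(k+3)$ and
$$z^{(k+1)}\in z^{(k)}+\frac\eta{\alpha_k}\mathcal K,\qquad f^{(k+1)}=(1-\alpha_k)f^{(k)}+\alpha_kz^{(k+1)}.$$
Its $t$-th iterate therefore lies in $\frac16\eta t(t+5)\mathcal K\subset\eta t^2\mathcal K$. Theorem 7 with $\theta=\eta t^2$ gives the remaining claims. ∎
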